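# Folded concave penalized sparse linear regression: the critical suboptimality gap for local solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares with the SCAD or MCP penalty has many local solutions. Liu, Yao, Li and Ye bounded the statistical error of such a solution by a quantity that grows with its suboptimality gap. We show that the worst-case error does not grow at all until the gap reaches a critical value, where it jumps, and we compute that value for Gaussian designs. There are three results. (i) For a fixed design with a lower sparse eigenvalue, all stationary points below an explicit level obey an error bound free of the gap. They equal the oracle solution once the signals exceed a multiple of the noise level $\sigma\sqrt{\ln p/n}$. (ii) For isotropic Gaussian designs in ultra-high dimension, we determine exactly which limiting triples of gap, model error and $\ell_2$ loss occur at local solutions. The answer is the same for stationary points as for strict local minimizers. (iii) This yields an explicit constant $\gamma^*>0$ with the following property. Below the gap $\gamma^*\sigma^2$ the oracle solution is the only stationary point, and above it there are inconsistent strict local minimizers.

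**Keywords** Sparse recovery; Non-convex programming; Folded concave penalty; Oracle property; Phase transition

## 1 Introduction

Let $\mathbf b=\mathbf A\mathbf x^{true}+W$, where $\mathbf A\in\Re^{n\times p}$ is the design and $W\in\Re^n$ is noise. The vector $\mathbf x^{true}$ has support $\mathscr S$ of size $s\ge1$. We judge an estimate $\mathbf x$ by its model error (ME) $n^{-1}\|\mathbf A(\mathbf x-\mathbf x^{true})\|^2$ and its $\ell_2$ loss $\|\mathbf x-\mathbf x^{true}\|$. We also ask whether it equals the *oracle solution* $\mathbf x^{oracle}$, the least squares fit on $\mathscr S$.

Folded concave penalized sparse linear regression (FCPSLR) minimizes
$$f(\mathbf x)=\frac1{2n}\|\mathbf A\mathbf x-\mathbf b\|^2+\sum_{i=1}^pP(|x_i|).\tag{1}$$
Here $P(0)=0$, and $P$ is either SCAD [5] with $a>1$ or MCP [16] with $a>0$:
$$P'_{SCAD}(z)=\min\Big\{\lambda,\frac{(a\lambda-z)_+}{a-1}\Big\},\qquad P'_{MCP}(z)=\Big(\lambda-\frac za\Big)_+ .$$
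For $z\ge a\lambda$ the penalty equals a constant $P_\infty$, namely $(a+1)\lambda^2/2$ or $a\lambda^2/2$. The natural scale for $\lambda$ is $\nu_0:=\sigma\sqrt{2\ln p/n}$, where $\sigma$ is the noise scale.

Algorithms for (1) return local solutions, so one needs to know how well $f$ must be minimized. Liu, Yao, Li and Ye [10] gave an answer that does not depend on the algorithm. They consider solutions that satisfy a weak second-order condition (S³ONC) and $f(\mathbf x)\le f(\mathbf x^{true})+\Gamma$. Their Theorem 3 gives an ME of order $s\nu_0^2+\Gamma$. Their Theorem 4 gives $\mathbf x=\mathbf x^{oracle}$, but it needs $\lambda\gtrsim\sqrt s\,\nu_0$ and signals of size $\gtrsim\sqrt s\,\lambda$, even on well-conditioned designs. With normalized columns, both theorems need $a<1$ for MCP. For SCAD they impose a stronger restriction, whose removal is left open in [10]. The extension to general losses in [11] also has error bounds that grow with $\Gamma$.

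Another line of work obtains the oracle property for signals of order $\nu_0$ [16,17,15,12,7]. Feng and Zhang [7] do so under a restricted eigenvalue condition alone. These results require the concavity of the penalty to be dominated by a restricted eigenvalue. They concern solutions that are sparse, lie in an $\ell_1$ ball, or are reached along a suitable path. Kim and Kwon [9] give conditions for uniqueness among sparse local minimizers, and [6] treats one particular algorithm. For MCP with $a<1$, uniqueness results can be combined with the sparsity bound of [10] to tolerate a sufficiently small $\Gamma$. To our knowledge, no earlier work identifies the objective value at which wrong local solutions first appear, or the errors they have.

This paper answers both questions. For a standard Gaussian design, take $\lambda=\tau\nu_0$ with $\tau>1$ and $a\tau>1$, and put $q=a^2\tau^2$ and $c=2P_\infty/\nu_0^2$. The critical gap is $\gamma^*\sigma^2$, where
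$$\gamma^*=\frac12\min\Big\{c\,\Phi(M,D)-M:\ \Phi(M,D)\le \frac Dq\Big\},\qquad \Phi(M,D):=\frac MD-1-\ln\frac{M(1-M)}D,\tag{2}$$
and the minimum is over $0<M<1$ and $D>0$. Below this gap every stationary point is the oracle solution, and we prove this for correlated Gaussian designs too. Above it, inconsistent strict local minimizers exist when the design is isotropic and $\ln n=o(\ln p)$. We also improve the fixed-design results of [10], removing both factors $\sqrt s$, the second-order condition and the restrictions on $a$.

Several tools are borrowed. The comparison of the noise with a hard-thresholding penalty follows She [14]. The passage from sparse to nearly sparse vectors is Maurey's sampling argument, as used by Oliveira [13]. Union bounds over Wishart large deviations are familiar from work on restricted isometry constants [1]. Gamarnik and Zadik [8] used a second moment method conditioned on the response for regression with binary coefficients. The new steps are the reduction of arbitrary stationary points to the single constraint in (2), and the construction of local minimizers that attain it.

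Section 2 derives consequences of stationarity. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

We write $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and $\ell_2$ norms, and $|T|$ for the size of a set. Further, $\langle\mathbf u,\mathbf v\rangle_n=\mathbf u^\top\mathbf v/n$, $\|\mathbf u\|_n^2=\|\mathbf u\|^2/n$ and $\|\mathbf u\|_\Sigma^2=\mathbf u^\top\Sigma\mathbf u$. The columns of $\mathbf A$ are $\mathbf a_i$. The projection onto the span of $\{\mathbf a_i:i\in\mathscr S\}$ is $\Pi_{\mathscr S}$, and $W^\perp=W-\Pi_{\mathscr S}W$. Finally, $\psi(z):=z-1-\ln z\ge0$.

## 2 Stationarity and Its Implications for the Objective Value

### 2.1 The necessary condition

Given $\mathbf x$, put $\boldsymbol\delta=\mathbf x-\mathbf x^{true}$, $\mathbf e=\mathbf b-\mathbf A\mathbf x$ and $\mathbf g=\mathbf A^\top\mathbf e/n$.

**First-order necessary condition (FONC).** We have $g_i=P'(|x_i|)\,\mathrm{sign}(x_i)$ if $x_i\ne0$, and $|g_i|\le\lambda$ if $x_i=0$.

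Every local minimizer satisfies the S³ONC of [10], and the S³ONC includes the FONC. Our upper bounds cover all FONC solutions, while our lower bound produces strict local minimizers. Both therefore apply to S³ONC solutions.

### 2.2 The objective value at a local solution

Define
$$y(z)=\min\Big\{1,\frac z{a\lambda}\Big\},\qquad w(z)=\frac{P(z)-zP'(z)}{P_\infty},\qquad Q(\mathbf x)=\sum_{i\notin\mathscr S}|x_i|P'(|x_i|).$$
The sum of $w(|x_i|)$ over $i\notin\mathscr S$ will act as a count of falsely selected variables.

**Lemma 1.** *For both penalties and all $z\ge0$:*

*(a) $\lambda(1-y(z))\le P'(z)\le\lambda$ and $0\le w(z)\le y(z)^2$.*

*(b) If $0<\nu\le\min\{\lambda,a\lambda\}$, then $\nu^2\le\nu^2w(z)+2zP'(z)+P'(z)^2$.*

*(c) If $\beta\ge a\lambda$ and $\beta>\lambda$, then $P'(z)\le\lambda(\beta-z)_+/(\beta-\lambda)$.*

*Proof.* For MCP, $w=y^2$. For SCAD, $w$ equals $0$ on $[0,\lambda]$, equals $(z^2-\lambda^2)/((a^2-1)\lambda^2)$ on $[\lambda,a\lambda]$, and equals $1$ afterwards. Part (a) follows from these formulas and those for $P'$.

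For (b) with MCP, use $P'\ge\nu(1-y)$ and $z\ge\nu y$ to get $2zP'+P'^2\ge\nu^2(1-y^2)$. For SCAD, (b) is clear outside $[\lambda,a\lambda]$. Inside that interval, $\lambda^2(1-w)=P'(z)(a\lambda+z)/(a+1)\le zP'(z)$.

Part (c) is clear for $z\le\lambda$ and for $z\ge a\lambda$. Between these points both sides are affine. ∎

**Proposition 1.** *Every FONC solution satisfies*
$$\|W\|_n^2=\|\mathbf e\|_n^2+2\mathbf g^\top\boldsymbol\delta+\|\mathbf A\boldsymbol\delta\|_n^2,\qquad|\mathbf g^\top\boldsymbol\delta-Q(\mathbf x)|\le\lambda\sqrt s\,\|\boldsymbol\delta\|,\tag{3}$$
$$\Big|f(\mathbf x)-f(\mathbf x^{true})-P_\infty\sum_{i\notin\mathscr S}w(|x_i|)+\tfrac12\|\mathbf A\boldsymbol\delta\|_n^2\Big|\le sP_\infty+\lambda\sqrt s\,\|\boldsymbol\delta\|.\tag{4}$$

*Proof.* The identity is the expansion of $W=\mathbf e+\mathbf A\boldsymbol\delta$. The FONC gives $g_i\delta_i=|x_i|P'(|x_i|)$ off $\mathscr S$ and $|g_i|\le\lambda$ on $\mathscr S$, which proves the inequality in (3). Substituting (3) and $P(z)=zP'(z)+P_\infty w(z)$ into (1) gives (4). ∎

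## 3 Statistical Accuracy as a Function of the Suboptimality Gap

### 3.1 Settings and assumptions

For fixed designs we use the assumptions of [10].

**Assumption A.**

- **A.1** $Prob[|W^\top\mathbf v|\ge z]\le2e^{-z^2/(2\sigma^2)}$ for all unit vectors $\mathbf v$ and all $z>0$.
- **A.2** $\|\mathbf a_i\|_n^2\le K$ for all $i$, where $K\ge1$.
- **A.3** For some $r\in(0,1]$ and some integer $\tilde p\ge2s$, $\|\mathbf A\mathbf v\|_n^2\ge r\|\mathbf v\|^2$ whenever $\|\mathbf v\|_0\le\tilde p$.

For a confidence parameter $t\ge1$, put $\ell=\ln p+t$ and
$$\nu=\sigma\sqrt{\frac{2K(\ell+\ln\ell+4)}n},\qquad\nu_{\mathscr S}=\sigma\sqrt{\frac{2(\ln s+t)}{nr}}.$$
If $p\to\infty$, $K\to1$ and $t=o(\ln p)$, then $\nu/\nu_0\to1$.

For random designs we let $n\to\infty$ and keep $\sigma,a,\tau,\phi,\beta$ below fixed.

**Assumption G.**

- **G.1** The rows of $\mathbf A$ are independent $N(0,\Sigma)$ vectors, where $\phi I\preceq\Sigma\preceq I$ and $\phi>0$. The noise $W\sim N(0,\sigma^2I)$ is independent of $\mathbf A$.
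- **G.2** $p\ge n$ and $s\ln p=o(n)$.
- **G.3** $\lambda=\tau\nu_0$, with $\tau>1$ and $q:=\phi a^2\tau^2>1$.
- **G.4** $\min_{i\in\mathscr S}|x_i^{true}|\ge\beta\nu_0+\sigma\sqrt{2\ln s/(n\phi)}$ for some $\beta>\tau\max\{a,1+2/\phi\}$.

The constant $c=2P_\infty/\nu_0^2$ equals $(a+1)\tau^2$ for SCAD and $a\tau^2$ for MCP, so $c>1$. The *profile* of $\mathbf x$ is the triple
$$\pi(\mathbf x)=\sigma^{-2}\big(f(\mathbf x)-f(\mathbf x^{true}),\ \|\mathbf A\boldsymbol\delta\|_n^2,\ \|\boldsymbol\delta\|_\Sigma^2\big).$$
We compare profiles with the region
$$\mathcal R=\Big\{(\gamma,M,D):\ 0<M<1,\ D>0,\ \ \Phi(M,D)\le\frac{2\gamma+M}c\le\frac Dq\Big\}.\tag{5}$$
The number $\gamma^*$ in (2) is the least first coordinate of a point of $\mathcal R$. For such points we write $\omega=(2\gamma+M)/c$.

**Lemma 2.** *(a) The region $\mathcal R$ is nonempty, and $\mathcal R\cap\{\gamma\le\bar\gamma\}$ is compact for every $\bar\gamma$. On $\mathcal R$,*
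$$M\le D/q,\qquad D>q\,\psi(1/q),\qquad\gamma\ge\tfrac c2\,\psi(1/q)>0.$$
*(b) The points with $\Phi(M,D)<\omega<D/q$ are dense in $\mathcal R$.*

*Proof.* (a) We have $\Phi(1/2,D)<D/q$ for large $D$, so $\mathcal R$ is nonempty. Next,
$$\Phi=\psi(M/D)-\ln(1-M)\ge\psi(M/D)+M.$$
On $\mathcal R$ this gives $M\le\omega\le D/q$, and then $\omega\ge\psi(1/q)+M$. The three inequalities follow. A bound on $\gamma$ bounds $\Phi$, which keeps $M/D$ away from $0$ and $M$ away from $1$. Together with the lower bound on $D$, this gives compactness.

(b) It suffices to show that $\Phi-D/q$ has nonzero gradient wherever it vanishes. Put $z=1-M/D$. A zero gradient means $z=M/(1-M)$ and $z=D/q$. In that case $0<z<1$ and $\Phi=\ln\frac{1+z}{1-z}-z>z=D/q$. ∎

### 3.2 Main results

Section 3.2.1 shows that, on a fixed design, the error bound is free of $\Gamma$ up to an explicit level. Section 3.2.2 describes all local solutions with bounded gap under Gaussian designs. Section 3.2.3 deduces the critical gap. The proofs are in Section 4.

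#### 3.2.1 Fixed designs

We measure the gap from the level $\bar f:=\frac12\|W^\perp\|_n^2+sP_\infty$. It satisfies
$$\inf f\le f(\mathbf x^{oracle})\le\bar f,\qquad f(\mathbf x^{true})\le\bar f+\tfrac12\|\Pi_{\mathscr S}W\|_n^2.\tag{6}$$
Hence $\{f\le\bar f+\Gamma\}$ contains every point whose suboptimality gap is at most $\Gamma$. It also contains the sub-level set of [10] after $\Gamma$ is increased by half the ME of the oracle solution.

**Theorem 1.** *Let Assumption A hold, and suppose that*
$$\lambda>\nu\qquad\text{and}\qquad a\lambda\sqrt r>\nu.\tag{7}$$
*Put $\eta=\nu/(a\lambda)$ and $h=\min\{(\lambda-\nu)/K,\ a\lambda/2\}$. Fix $\theta\in[\eta^2/r,1)$ and*
$$0\le\Gamma\le\Gamma_0:=(1-\nu/\lambda)P(h)(\tilde p-s)-sP_\infty .$$
*Let $s_w$ be the number of $i\in\mathscr S$ with $|x_i^{true}|<\lambda\max\{a,1+2/(\theta r)\}+\nu_{\mathscr S}$. With probability at least $1-6e^{-t}$, every FONC solution with $f(\mathbf x)\le\bar f+\Gamma$ has the following properties.*

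1. *Its distance from the oracle solution satisfies*
$$r\|\mathbf x-\mathbf x^{oracle}\|^2\le\frac{4\lambda^2s_w}{(1-\theta)^2r},\qquad\|\mathbf A(\mathbf x-\mathbf x^{oracle})\|_n^2\le\frac{4\lambda^2s_w}{(1-\theta)^2r}.\tag{8}$$
2. *It equals $\mathbf x^{oracle}$ if $s_w=0$, and also if*
$$\min_{i\in\mathscr S}|x_i^{true}|>a\lambda+\nu_{\mathscr S}+\sqrt{\frac{2(P_\infty+\Gamma)}{(1-\eta)r}}.\tag{9}$$

**Remark 1.** Fix $a$, $K$ and $r$, and let $\lambda\ge2\nu$. When $\tilde p/s$ is large, $\Gamma_0$ has order $\tilde pP_\infty$, as does the range of gaps allowed in [10]. The bound in [10, Theorem 3, part 2] contains a term of order $\tilde p\nu_0^2$, which must grow with $\Gamma$. No such term appears in (8). For the oracle property, the required $\lambda$ falls from order $\sqrt s\,\nu_0$ in [10, Theorem 4] to order $\nu_0$. The required signal falls from order $s\nu_0$ to order $\nu_0$.

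**Remark 2.** Bounding the noise one coordinate at a time would lead to the condition $a\lambda r>\nu$. The weaker condition (7) is asymptotically exact.

To see this, take Gaussian noise, $\mathbf A^\top\mathbf A=nrI$, $s\le p/2$ and $p\to\infty$. Up to a constant, $f$ is a sum of terms $\frac r2(x_i-z_i)^2+P(|x_i|)$ with independent $z_i\sim N(x_i^{true},\sigma^2/(nr))$. If $r=1$ and $\lambda\le(1-\epsilon)\nu_0$, the oracle solution violates the FONC with probability tending to one. Suppose instead that it satisfies the FONC and that $a\lambda\sqrt r\le(1-\epsilon)\nu_0$. With probability tending to one, some $i\notin\mathscr S$ has $|z_i|>a\lambda$. Setting $x_i=z_i$ gives a second local solution at a cost of at most $P_\infty$.

Similarly, a true coordinate with $|z_i|<\min\{\lambda/r,\sqrt{2(P_\infty+\Gamma)/r}\}$ can be set to zero without losing the FONC or leaving the sub-level set. So both signal conditions have the right dependence on $r$ and $\Gamma$.

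The restricted eigenvalue (RE) condition [2] with constant $\varkappa>0$ requires $\|\mathbf A\mathbf v\|_n^2\ge\varkappa\|\mathbf v\|^2$ whenever $|\mathbf v_{T^c}|\le3|\mathbf v_T|$ for some $T$ of size $s$. By [10, Lemma 1], it implies A.3 with $\tilde p=4s$ and some $r\ge\varkappa$. Let $\mathbf x^{lasso}$ minimize $\frac12\|\mathbf A\mathbf x-\mathbf b\|_n^2+2\nu|\mathbf x|$.

**Corollary 1.** *Assume A.1, A.2 with $K=1$, and the RE condition, with $r$ as above. Use MCP with $0.8\le a\le3.7$ or SCAD with $1<a\le3.7$, and let $\lambda=60\nu/\varkappa$. Suppose that $\min_{i\in\mathscr S}|x_i^{true}|\ge360\nu/(r\varkappa)$. With probability at least $1-10e^{-t}$, every FONC solution with $f(\mathbf x)\le f(\mathbf x^{lasso})$ equals $\mathbf x^{oracle}$.*

This removes the factor $\sqrt s$ from the signal strength required in [10, Corollary 6]. It also settles the SCAD case raised in [10, Remark 9].

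#### 3.2.2 Attainable errors under Gaussian designs

**Theorem 2.** *Let Assumption G hold, and fix $\epsilon>0$.*

1. *Fix $\bar\gamma>0$. With probability tending to one, every FONC solution with $f(\mathbf x)\le f(\mathbf x^{true})+\bar\gamma\sigma^2$ either equals $\mathbf x^{oracle}$ or has its profile within distance $\epsilon$ of $\mathcal R$.*
2. *Suppose also that $\Sigma=\phi I$ and $\ln n=o(\ln p)$, and fix any point of $\mathcal R$. With probability tending to one, $f$ has a strict local minimizer whose profile is within distance $\epsilon$ of that point.*

**Remark 3.** Under the conditions of part 2, stationary points and strict local minimizers have the same limiting profiles. In this model, then, no local optimality condition beyond the FONC improves the limiting worst-case error at a given gap.

#### 3.2.3 The critical gap

Let $\mathcal L_\gamma$ be the set of FONC solutions with $f(\mathbf x)\le f(\mathbf x^{true})+\gamma\sigma^2$. For $\gamma\ge\gamma^*$, let $\bar M(\gamma)$ and $\bar D(\gamma)$ be the maxima of $M$ and $D$ over the points of $\mathcal R$ whose first coordinate is at most $\gamma$.

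**Corollary 2.** *Let Assumption G hold.*

1. *If $0\le\gamma<\gamma^*$, then $Prob[\mathcal L_\gamma=\{\mathbf x^{oracle}\}]\to1$.*
2. *Suppose that $\gamma>\gamma^*$, $\Sigma=\phi I$ and $\ln n=o(\ln p)$. With probability tending to one, $\mathcal L_\gamma$ contains a strict local minimizer with $\|\boldsymbol\delta\|_\Sigma^2\ge q\,\psi(1/q)\,\sigma^2$. If $\bar M$ and $\bar D$ are continuous at $\gamma$, then in probability*
$$\sup_{\mathcal L_\gamma}\|\mathbf A\boldsymbol\delta\|_n^2\to\sigma^2\bar M(\gamma),\qquad\sup_{\mathcal L_\gamma}\|\boldsymbol\delta\|_\Sigma^2\to\sigma^2\bar D(\gamma).$$

**Remark 4.** Corollary 2 shows when a warm start is unnecessary. Suppose that $\|\mathbf x^{true}\|_\Sigma^2/\sigma^2$ has a finite limit, denoted SNR. Then $f(\mathbf 0)-f(\mathbf x^{true})\to\sigma^2\,\mathrm{SNR}/2$ in probability. If $\mathrm{SNR}<2\gamma^*$, then with probability tending to one every descent method that starts at $\mathbf 0$ and reaches a stationary point returns the oracle solution. If $\mathrm{SNR}>2\gamma^*$, under the conditions of part 2 there are inconsistent local minimizers below $f(\mathbf 0)$, although a particular method may avoid them.

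**Remark 5.** Take SCAD with $a=3.7$ and $\Sigma=I$. Evaluating (2) numerically at $\tau=1$ gives $\gamma^*\approx10.4$, attained at $M\approx0.52$ and $D\approx62$. The value of $\gamma^*$ increases with $\tau$. So the zero vector is an adequate start for signal-to-noise ratios up to about $20$, for every $\tau>1$. By comparison, at $\lambda=\tau\nu_0$ the hypotheses of [10, Theorem 4] force $s=O(1)$ and $\Gamma=O(\sigma^2\ln p/n)$.

## 4 Proofs

Section 4.1 proves the main results. It uses four auxiliary lemmas, which are proved in Section 4.2.

### 4.1 Proofs of the main results

#### 4.1.1 Proof of Theorem 1

Each coordinate of $\mathbf x^{oracle}-\mathbf x^{true}$ on $\mathscr S$ has the form $\mathbf v^\top W$ with $\|\mathbf v\|^2\le1/(nr)$. Hence $\|\mathbf x^{oracle}-\mathbf x^{true}\|_\infty\le\nu_{\mathscr S}$ with probability at least $1-2e^{-t}$. We work on the intersection of this event with that of Lemma 3.

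Put $\mathbf u=\mathbf x-\mathbf x^{oracle}$, so that $\mathbf e=W^\perp-\mathbf A\mathbf u$, and define
$$V=\|\mathbf A\mathbf u\|_n^2+2(1-\nu/\lambda)Q(\mathbf x).$$

*Step 1: the sub-level set gives curvature.* Apply (16) to $\eta\mathbf u$ and divide by $\eta$. By Lemma 1(a), the function $m(\eta z)/\eta$ has derivative $\nu(1-y(z))\le(\nu/\lambda)P'(z)$. Therefore
$$\langle W^\perp,\mathbf A\mathbf u\rangle_n\le\frac\eta2\|\mathbf A\mathbf u\|_n^2+\frac\nu\lambda\sum_{i\notin\mathscr S}P(|x_i|).$$
Let $j$ be the number of $i\in\mathscr S$ with $|x_i|<a\lambda$. Expanding $f(\mathbf x)\le\bar f+\Gamma$ now gives
$$\frac{1-\eta}2\|\mathbf A\mathbf u\|_n^2+\Big(1-\frac\nu\lambda\Big)\sum_{i\notin\mathscr S}P(|x_i|)\le jP_\infty+\Gamma.\tag{10}$$
Since $P$ is concave and nondecreasing, $P(z)\ge P(h)\min\{1,z/h\}$. As $j\le s$ and $\Gamma\le\Gamma_0$, inequality (10) shows that $\mathbf u$ satisfies the hypothesis of Lemma 4. For $|x_i|\le h$ we have $P'(|x_i|)\ge\lambda/2$, and so $2(1-\nu/\lambda)P'(|x_i|)\ge Kh$. Lemma 4 thus yields
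$$r\|\mathbf u\|^2\le V.\tag{11}$$

*Step 2: stationarity.* We have $\mathbf g^\top\mathbf u=\langle W^\perp,\mathbf A\mathbf u\rangle_n-\|\mathbf A\mathbf u\|_n^2$. The FONC and (16) then give
$$\|\mathbf A\mathbf u\|_n^2+2Q(\mathbf x)\le2\sum_{i\notin\mathscr S}m(|x_i|)+2\sum_{i\in\mathscr S}P'(|x_i|)|u_i|.$$
Bound the concave function $m$ by its tangent at $\nu y(z)$:
$$2m(z)\le\nu^2y(z)^2+2\nu(1-y(z))z\le\eta^2z^2+2(\nu/\lambda)zP'(z).$$
Since $\eta^2\le\theta r$, we obtain
$$V\le\theta r\|\mathbf u_{\mathscr S^c}\|^2+2\sum_{i\in\mathscr S}P'(|x_i|)|u_i|.\tag{12}$$

*Step 3: conclusion.* If $i\in\mathscr S$ is not counted in $s_w$, then $|x_i^{oracle}|\ge\lambda\max\{a,1+2/(\theta r)\}$. Lemma 1(c) gives $2P'(|x_i|)\le\theta r|u_i|$ for such $i$. For the remaining $i\in\mathscr S$, use $P'\le\lambda$. By (11) and (12),
$$V\le\theta r\|\mathbf u\|^2+2\lambda\sqrt{s_w}\,\|\mathbf u\|\le\theta V+2\lambda\sqrt{s_wV/r}.$$
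This proves (8), and hence the case $s_w=0$ of part 2.

Now assume (9). From (10), (11) and $zP'(z)\le P(z)$ we get $(1-\eta)r\|\mathbf u\|^2\le2(jP_\infty+\Gamma)$. Each of the $j$ coordinates satisfies $(1-\eta)ru_i^2>2(P_\infty+\Gamma)$, which forces $j=0$. The last sum in (12) then vanishes. Hence $V\le\theta V$ and $\mathbf u=\mathbf 0$. ∎

#### 4.1.2 Proof of Corollary 1

By A.1 and (17), with probability at least $1-4e^{-t}$ we have $\|\mathbf A^\top W\|_\infty/n\le\nu$ and $\|\Pi_{\mathscr S}W\|_n^2\le s\nu^2$. Put $\mathbf v=\mathbf x^{lasso}-\mathbf x^{true}$. Optimality of the Lasso gives $\frac12\|\mathbf A\mathbf v\|_n^2\le3\nu|\mathbf v_{\mathscr S}|-\nu|\mathbf v_{\mathscr S^c}|$. The RE condition then gives $|\mathbf v|\le24\nu s/\varkappa=0.4\lambda s$.

As in [10, Lemma 6], optimality of the Lasso and $P'\le\lambda$ also give $f(\mathbf x^{lasso})\le f(\mathbf x^{true})+(\lambda+2\nu)|\mathbf v|$. Since $\nu\le\lambda/60$, (6) shows that $f(\mathbf x^{lasso})\le\bar f+0.42s\lambda^2$.

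With $\tilde p=4s$, we have $\Gamma_0/s\ge2.95\,P(\lambda\min\{0.98,a/2\})-P_\infty$. The right side is concave in $a$ on each side of $a=1.96$. Checking the endpoints shows that it is at least $0.47\lambda^2$ on the stated ranges. Theorem 1 therefore applies with $\theta=1/2$. Its signal threshold is less than $6\lambda/r$, so $s_w=0$. ∎

#### 4.1.3 Proof of Theorem 2, part 1

Rescale so that $\sigma=1$. By Lemma 5 and a diagonal argument, there are $L_n\to\infty$ and $\epsilon_n\to0$ such that the following holds with probability tending to one: the bounds (18) and (19) hold with $(L_n,\epsilon_n)$, and $|\|W\|_n^2-1|\le\epsilon_n$.

*Step 1: small gaps.* Choose $r<\phi$ and $\theta<1$ so close to $\phi$ and $1$ that
$$\theta ra^2\tau^2>1,\qquad\beta>\tau\max\{a,1+2/(\theta r)\}+r^{-1/2}-\phi^{-1/2}.$$
By (19), A.2 holds with $K=1+o(1)$, and A.3 holds with this $r$ and $\tilde p=\lfloor\psi(r/\phi)/(2\nu_0^2)\rfloor$. Apply Theorem 1 conditionally on $\mathbf A$, with $t=\ln\ln p$. Then $\nu/\nu_0\to1$, and $s_w=0$ for large $n$ by G.4. Moreover $\Gamma_0$ has a positive limit, because $P(h)\asymp\nu_0^2$ and $s\nu_0^2\to0$.

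In view of (6), there is a constant $\gamma_0>0$ such that $\mathcal L_{\gamma_0}\subseteq\{\mathbf x^{oracle}\}$ with probability tending to one.

Now take any sequence of outcomes in these events, and FONC solutions with $\gamma_0<f(\mathbf x)-f(\mathbf x^{true})\le\bar\gamma$. It suffices to show that a subsequence of their profiles converges to a point of $\mathcal R$.

*Step 2: the error is bounded.* Since $f(\mathbf x)=O(1)$, both $\|\mathbf A\boldsymbol\delta\|_n$ and $\sum_iP(|x_i|)$ are $O(1)$. Hence $\sum_{i\notin\mathscr S}\min\{1,|x_i|/\nu_0\}=O(\nu_0^{-2})$. By (19), the sparse eigenvalues of this order are bounded away from zero. Lemma 4 with $h=\nu_0$ gives $\|\boldsymbol\delta\|=O(1)$. The error terms in (3) and (4) are therefore $o(1)$, and (3) gives $\|\mathbf e\|_n\le1+o(1)$.

*Step 3: the support has size $O(\nu_0^{-2})$.* Fix $\tau'\in(1,\tau)$. A nonzero coordinate with $|g_i|<\tau'\nu_0$ has $|x_i|\ge a(\tau-\tau')\nu_0$. There are $O(\nu_0^{-2})$ of these, because the total penalty is bounded.

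Next fix $L>1$ with $\psi(\tau'^2L)>L$. Suppose that $\lfloor L/\nu_0^2\rfloor$ coordinates have $|g_i|\ge\tau'\nu_0$. Let $\mathbf v$ be the unit vector supported on them and proportional to $\mathbf g$ there. Then
$$\tau'^2L-o(1)\le(\mathbf g^\top\mathbf v)^2\le\|\mathbf A\mathbf v\|_n^2\,\|\mathbf e\|_n^2 .$$
Since $\|\mathbf v\|_\Sigma\le1$, this contradicts (19) for large $n$. Thus $T=\mathscr S\cup\mathrm{supp}(\mathbf x)$ satisfies $|T|\nu_0^2=O(1)$.

*Step 4: passage to the limit.* Along a subsequence, $\pi(\mathbf x)\to(\gamma,M,D)$ and
$$|T|\nu_0^2\to\alpha,\qquad\nu_0^2\sum_{i\notin\mathscr S}w(|x_i|)\to\omega,\qquad Q(\mathbf x)\to Q,\qquad\mathbf g_T^\top\Sigma_{TT}^{-1}\mathbf g_T\to G,$$
with all limits finite. We have
$$2\gamma=c\omega-M,\qquad D\ge q\omega,\qquad\alpha\le\omega+2Q+G.\tag{13}$$
The first relation comes from (4). The second uses Lemma 1(a) and $\Sigma\succeq\phi I$. The third follows by summing Lemma 1(b) over $T\setminus\mathscr S$ and using $\Sigma\preceq I$. As $\gamma\ge\gamma_0$, both $\omega$ and $D$ are positive.

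Let $\mathbf u=\boldsymbol\delta/\|\boldsymbol\delta\|_\Sigma$. Choose $\mathbf u'$ supported on $T$ so that $\mathbf u,\mathbf u'$ are $\Sigma$-orthonormal and their span contains $\Sigma_{TT}^{-1}\mathbf g_T$. Then $(\mathbf g^\top\mathbf u)^2+(\mathbf g^\top\mathbf u')^2=\mathbf g_T^\top\Sigma_{TT}^{-1}\mathbf g_T$, and so
$$\langle\mathbf A\mathbf u',\mathbf e\rangle_n^2=(\mathbf g^\top\mathbf u')^2\to G-Q^2/D.$$
Let $\Pi$ project onto the span of $W$ and $\mathbf A\mathbf u$. This span contains $\mathbf e$, so $\|\Pi\mathbf A\mathbf u'\|_n^2\ge G-Q^2/D-o(1)$.

Let $\mathbf H$ be the Gram matrix in (18), and let $\mathbf H_2$ be its leading $2\times2$ block. The Schur complement formula gives
$$\mathcal I(\mathbf H)=\mathcal I(\mathbf H_2)+\|\Pi\mathbf A\mathbf u'\|_n^2+\psi\big(\|(I-\Pi)\mathbf A\mathbf u'\|_n^2\big).$$
The diagonal entries of $\mathbf H_2$ tend to $1$ and $M/D$. Its off-diagonal entry tends to $(M+Q)/\sqrt D$. By (18) the limit is nonsingular, that is, $M>(M+Q)^2$. In particular $0<M<1$. Inequality (18) also gives
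$$\alpha\ge\frac MD-1-\ln\frac{M-(M+Q)^2}D+G-\frac{Q^2}D .$$
When this is combined with (13), $G$ cancels:
$$\omega\ge\frac MD-1-\ln\frac{M-(M+Q)^2}D-\frac{Q^2}D-2Q.\tag{14}$$

*Step 5: elimination of $Q$.* Applying $-\ln z\ge1-z$ in (14) gives $\omega\ge M^2/D+2Q(M/D-1)$. If $M\ge D$, this implies $\omega\ge D\ge q\omega$, which is impossible. So $M<D$.

Write $M-(M+Q)^2=M(1-M)(1-z)$, where
$$z=\frac{2MQ+Q^2}{M(1-M)}\ge2Q+\frac{Q^2}D.$$
Since $-\ln(1-z)\ge z$, inequality (14) yields $\omega\ge\Phi(M,D)$. Together with (13), this says that $(\gamma,M,D)\in\mathcal R$. ∎

#### 4.1.4 Proof of Theorem 2, part 2

Again take $\sigma=1$. By Lemma 2(b) we may assume that $\Phi(M,D)<\omega<D/q$. We condition on $W$ throughout, and may assume that $\|W\|_n\to1$. Put
$$k=\lfloor\omega/\nu_0^2\rfloor,\quad\zeta=M\sqrt{\frac n{kD}},\quad v=\frac{M(1-M)}D,\quad\chi=1+2\sqrt{\ln n},\quad n'=n-1.$$
Then $k\to\infty$, $n/(2k)\sim(\ln p)/\omega$ and $\zeta\asymp\sqrt{\ln p}$. Also $v<1$ by Lemma 2(a), and $\Phi(M,D)=M^2/D+\psi(v)$.

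The matrix $\tilde{\mathbf A}=\mathbf A/\sqrt\phi$ has independent standard Gaussian entries. Let $\xi_i=\tilde{\mathbf a}_i^\top W/\|W\|$. For $U\subseteq\mathscr S^c$ with $|U|=k$, write
$$Y_U:=k^{-1/2}\sum_{i\in U}\tilde{\mathbf a}_i=\sqrt k\,\bar\xi_U\frac W{\|W\|}+Z_U .$$
Here $\bar\xi_U$ is the mean of the $\xi_i$ over $U$. The vector $Z_U$ is standard Gaussian in the hyperplane orthogonal to $W$, and the family of all $Z_U$ is independent of all the $\xi_i$. Define
$$F_U=\{\zeta\le\bar\xi_U\le\zeta+1,\ \ vn'-1\le\|Z_U\|^2\le vn'\}.$$
The Gaussian and chi-square densities, with Stirling's formula, give a constant $C$ such that
$$Prob[F_U]\ge n^{-C}\exp\{-k\zeta^2/2-n'\psi(v)/2\}.\tag{15}$$
Let $E_U$ be the event that all three of the following hold:

- $F_U$ occurs;
- $\max_{i\in U}\xi_i\le\zeta+\chi$;
- the least squares fit $\mathbf x$ on $\mathscr S\cup U$ is a strict local minimizer of $f$, with profile within $\epsilon$ of $(\gamma,M,D)$.

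We show that, with probability tending to one, some $E_U$ occurs.

*Step 1: $Prob[E_U\mid F_U]\to1$.* Condition on a value of $Y_U$ for which $F_U$ holds. All estimates below are uniform in this value. The differences $\xi_i-\bar\xi_U$ are independent of $Y_U$ and are Gaussian with variance at most one. So the second requirement fails with probability at most $k/n^2$.

Let the columns of $\mathbf O$ be an orthonormal basis of the vectors in $\Re^k$ with zero sum. The matrix $\mathbf B=[\tilde{\mathbf A}_{\mathscr S},\tilde{\mathbf A}_U\mathbf O]$ is standard Gaussian, is independent of $Y_U$, and has $d=s+k-1=o(n)$ columns. Let $(\hat c,\hat{\mathbf z})$ be the least squares coefficients of $W$ on $(Y_U,\mathbf B)$. With $\Pi$ the projection orthogonal to $Y_U$,
$$\hat{\mathbf z}=(\mathbf B^\top\Pi\mathbf B)^{-1}\mathbf B^\top\Pi W.$$
The singular values of $\mathbf B$ and $\Pi\mathbf B$ are $(1+o_P(1))\sqrt n$ [3], and $\|\mathbf B^\top\Pi W\|=O_P(\sqrt{dn})$. Hence $\|\hat{\mathbf z}\|=O_P(\sqrt{d/n})$ and $\|\mathbf B\hat{\mathbf z}\|_n=o_P(1)$.

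On $F_U$ we have $\langle Y_U,W\rangle_n\to M/\sqrt D$ and $\|Y_U\|_n^2\to M^2/D+v=M/D$. It follows that, in probability,
$$\hat c\to\sqrt D,\qquad\|\boldsymbol\delta\|_\Sigma^2=\hat c^2+\|\hat{\mathbf z}\|^2\to D,\qquad\|\mathbf A\boldsymbol\delta\|_n^2\to M.$$

The law of $\hat{\mathbf z}$ is rotation invariant, because that of $\mathbf B$ is. For $i\in\mathscr S\cup U$, the number $\sqrt\phi\,\delta_i-\hat c\,k^{-1/2}\mathbb I(i\in U)$ is the inner product of $\hat{\mathbf z}$ with a fixed vector of norm at most one. By concentration on the sphere, the largest of these numbers in absolute value is
$$O_P\big(\|\hat{\mathbf z}\|\sqrt{\ln n/d}\big)=O_P\big(\sqrt{\ln n/n}\big)=o_P(\nu_0).$$
Thus $x_i/\nu_0\to\sqrt{D/(\phi\omega)}>a\tau$ uniformly on $U$. By G.4, with probability tending to one we also have $|x_i|>a\lambda$ on all of $\mathscr S$.

The columns outside $T=\mathscr S\cup U$ are independent of $\mathbf e$, and $\|\mathbf e\|\le\|W\|$. Since $\tau>1$, a union bound gives $\max_{i\notin T}|g_i|<\lambda$ with probability tending to one. For all small $\Delta\ne\mathbf 0$, we then have
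$$f(\mathbf x+\Delta)-f(\mathbf x)=\tfrac12\|\mathbf A\Delta\|_n^2+\sum_{i\notin T}\big(P(|\Delta_i|)-g_i\Delta_i\big)>0,$$
because $\mathbf A_T$ has full column rank. So $\mathbf x$ is a strict local minimizer. Finally,
$$f(\mathbf x)-f(\mathbf x^{true})=kP_\infty-\tfrac12\|\mathbf A\boldsymbol\delta\|_n^2\to(c\omega-M)/2=\gamma.$$

*Step 2: the second moment.* Let $X=\sum_U\mathbb I(E_U)$. If $U$ and $U'$ are disjoint, then $Prob[E_U\cap E_{U'}]\le Prob[F_U]^2$. If $|U\cap U'|=j\ge1$, then $E_U\cap E_{U'}$ implies the three independent events
$$\bar\xi_U\ge\zeta,\qquad\sum_{i\in U'\setminus U}\xi_i\ge(k-j)\zeta-j\chi,\qquad\|Z_U\|^2+\|Z_{U'}\|^2\le2vn'.$$
Chernoff's bound with parameter $\zeta$ shows that the first two have probabilities at most $e^{-k\zeta^2/2}$ and $e^{-(k-j)\zeta^2/2+j\chi\zeta}$. Lemma 6 with $\rho=j/k$ bounds the third. By (15),
$$\frac{Prob[E_U\cap E_{U'}]}{Prob[F_U]^2}\le n^{2C}\exp\Big\{j\Big(\frac{\zeta^2}2+\frac{n'\psi(v)}{2k}+\chi\zeta\Big)\Big\}=n^{2C}p^{\,j(\Phi(M,D)/\omega+o(1))}.$$
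The $o(1)$ does not depend on $j$, and we used $\chi\zeta=o(\ln p)$.

The fraction of pairs $(U,U')$ with overlap $j$ is at most $(k^2/(p-s))^j=p^{-j(1-o(1))}$. By symmetry and Step 1,
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le(1+o(1))\Big(1+n^{2C}\sum_{j\ge1}p^{-j(1-\Phi(M,D)/\omega-o(1))}\Big)\to1,$$
since $\Phi(M,D)<\omega$ and $n=p^{o(1)}$. Hence $Prob[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\to1$. ∎

#### 4.1.5 Proof of Corollary 2

On the events used in Step 1 of Section 4.1.3, the nonzero coordinates of $\mathbf x^{oracle}$ are at least $a\lambda$ in absolute value. Letting $\mathbf u\to\mathbf 0$ along the coordinate axes in (16) gives $|\langle\mathbf a_i,W^\perp\rangle_n|\le\nu<\lambda$. So $\mathbf x^{oracle}$ satisfies the FONC. Also $f(\mathbf x^{oracle})\le f(\mathbf x^{true})$, and the profile of $\mathbf x^{oracle}$ tends to zero in probability.

Part 1 now follows from Theorem 2, part 1, with $\epsilon<\gamma^*-\gamma$. The first claim of part 2 follows from Theorem 2, part 2, and Lemma 2(a). For small $\epsilon$ and with probability tending to one, the two parts of Theorem 2 place $\sigma^{-2}\sup_{\mathcal L_\gamma}\|\boldsymbol\delta\|_\Sigma^2$ between $\bar D(\gamma-\epsilon)-\epsilon$ and $\bar D(\gamma+\epsilon)+\epsilon$. The same argument applies to the ME. ∎

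### 4.2 Auxiliary lemmas

**Lemma 3.** *Assume A.1 and A.2, and let $m(z)=\int_0^z(\nu-z')_+\,dz'$. With probability at least $1-4e^{-t}$,*
$$\langle W^\perp,\mathbf A\mathbf u\rangle_n\le\tfrac12\|\mathbf A\mathbf u\|_n^2+\sum_{i\notin\mathscr S}m(|u_i|)\qquad\text{for all }\mathbf u\in\Re^p.\tag{16}$$

*Proof.* Let $\Pi$ project onto a fixed subspace of dimension at most $d$. Its unit sphere has a net of radius $(1+\ell)^{-1/2}$ with at most $(1+2\sqrt{1+\ell})^d\le(4\sqrt\ell)^d$ points. Some net point $\mathbf v$ satisfies $(W^\top\mathbf v)^2\ge\frac\ell{1+\ell}\|\Pi W\|^2$. Since $(1+1/\ell)(\ell+\ln(4\sqrt\ell))\le\ell+\ln\ell+4$, Assumption A.1 gives
$$Prob\big[\|\Pi W\|_n^2>d\nu^2/K\big]\le2e^{-d\ell}.\tag{17}$$
Let $\bar{\mathbf A}=(I-\Pi_{\mathscr S})\mathbf A$. For $T\subseteq\mathscr S^c$, let $\bar\Pi_T$ project onto the span of the columns of $\bar{\mathbf A}$ indexed by $T$. By (17), $\|\bar\Pi_TW\|_n^2\le|T|\nu^2/K$ for all such $T$, outside an event of probability at most $2((1+e^{-\ell})^p-1)\le4e^{-t}$.

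Put $m_K(z)=\int_0^z(\nu-Kz')_+dz'\le m(z)$, and consider
$$F(\mathbf u)=\langle W,\bar{\mathbf A}\mathbf u\rangle_n-\tfrac12\|\bar{\mathbf A}\mathbf u\|_n^2-\sum_{i\notin\mathscr S}m_K(|u_i|).$$
This function depends only on $\mathbf u_{\mathscr S^c}$. By A.2 it is convex in each $u_i$ on $[0,\nu/K]$ and on $[-\nu/K,0]$. We can therefore move the coordinates to endpoints one at a time, without decreasing $F$, until each is zero or has $|u_i|\ge\nu/K$.

If $T\subseteq\mathscr S^c$ is the resulting support, then $F\le\frac12\|\bar\Pi_TW\|_n^2-|T|\nu^2/(2K)\le0$. This implies (16), because $\langle W,\bar{\mathbf A}\mathbf u\rangle_n=\langle W^\perp,\mathbf A\mathbf u\rangle_n$ and $\|\bar{\mathbf A}\mathbf u\|\le\|\mathbf A\mathbf u\|$. ∎

**Lemma 4.** *Assume A.2 and A.3, and let $h>0$. Suppose that $\sum_{i\notin\mathscr S}\min\{1,|u_i|/h\}\le\tilde p-s$, and put $J=\{i\notin\mathscr S:|u_i|\le h\}$. Then $r\|\mathbf u\|^2\le\|\mathbf A\mathbf u\|_n^2+Kh|\mathbf u_J|$.*

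*Proof.* If $\mathbf u_J=\mathbf 0$, apply A.3 directly. Otherwise let $N=\lceil|\mathbf u_J|/h\rceil$. Draw $N$ independent indices from $J$ with probabilities $|u_i|/|\mathbf u_J|$. Form $\tilde{\mathbf u}$ by keeping $\mathbf u$ off $J$, setting it to zero on $J$, and adding $\mathrm{sign}(u_i)|\mathbf u_J|/N$ at each drawn index $i$.

Then $\mathbb E\tilde{\mathbf u}=\mathbf u$ and $\|\tilde{\mathbf u}\|_0\le\tilde p$. Hence
$$r\|\mathbf u\|^2\le r\,\mathbb E\|\tilde{\mathbf u}\|^2\le\mathbb E\|\mathbf A\tilde{\mathbf u}\|_n^2\le\|\mathbf A\mathbf u\|_n^2+K|\mathbf u_J|^2/N,$$
and $|\mathbf u_J|/N\le h$. ∎

For a positive semidefinite matrix $\mathbf H$, put $\mathcal I(\mathbf H)=\mathrm{tr}(\mathbf H-I)-\ln\det\mathbf H\in[0,\infty]$.

**Lemma 5.** *Assume G.1 and G.2 with $\sigma=1$, and fix $L,\epsilon>0$. With probability tending to one, the following holds for all $T$ with $|T|\nu_0^2\le L$ and all $\Sigma$-orthonormal $\mathbf u,\mathbf u'$ supported on $T$. The Gram matrix $\mathbf H$ of $(W,\mathbf A\mathbf u,\mathbf A\mathbf u')$ under $\langle\cdot,\cdot\rangle_n$ satisfies*
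$$\mathcal I(\mathbf H)\le|T|\nu_0^2+\epsilon.\tag{18}$$
*Consequently, if $|T|\ge2$, every $\mathbf v\ne\mathbf 0$ supported on $T$ satisfies*
$$\psi\big(\|\mathbf A\mathbf v\|_n^2/\|\mathbf v\|_\Sigma^2\big)\le|T|\nu_0^2+\epsilon.\tag{19}$$

*Proof.* For a fixed pair, $\mathbf H$ is the sample second moment matrix of $n$ independent $N(0,I_3)$ vectors. Its Cramér rate function is $\mathcal I/2$. Cramér's upper bound for closed sets [4] gives $Prob[\mathcal I(\mathbf H)\ge z]\le e^{-nz/2+o(n)}$. By monotonicity, this holds uniformly for $z$ in a bounded interval.

There are at most $p^d=e^{nd\nu_0^2/2}$ sets $T$ of size $d$. For each of them, the admissible pairs have a net of $\Sigma$-radius $1/\ln p$ with at most $(1+3\ln p)^{2d}$ elements. This number is $e^{o(n)}$, because $d=O(n/\ln p)$. A union bound proves (18), with $\epsilon/2$ in place of $\epsilon$, at all net points.

The norm of an $n\times d$ standard Gaussian matrix exceeds $\sqrt n+\sqrt d+z$ with probability at most $e^{-z^2/2}$ [3]. Taking $z^2=n(L+1)$ shows that, with probability tending to one, $\|\mathbf A_T\Sigma_{TT}^{-1/2}\|/\sqrt n$ is bounded uniformly in $T$. Thus every $\mathbf H$ is within $o(1)$ of the Gram matrix of a net point.

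The sub-level sets of $\mathcal I$ are compact subsets of the positive definite cone, so $\mathcal I$ is uniformly continuous near them. This proves (18). Hadamard's inequality gives $\mathcal I(\mathbf H)\ge\psi(H_{22})$, and (19) follows. ∎

**Lemma 6.** *Let $Z,Z'$ be jointly Gaussian standard vectors in $\Re^{n'}$ with $\mathbb EZZ'^\top=\rho I$, where $0\le\rho\le1$. For $0<v<1$,*
$$Prob\big[\|Z\|^2+\|Z'\|^2\le2vn'\big]\le\exp\{-n'(2-\rho)\psi(v)/2\}.$$

*Proof.* The vectors $(Z\pm Z')/\sqrt2$ are independent, with covariances $(1\pm\rho)I$. Let $H(z)=\ln(1+z)-vz$. For $\vartheta\ge0$, Chernoff's bound shows that the probability is at most
$$\exp\Big\{-\frac{n'}2\big[H(\vartheta(1+\rho))+H(\vartheta(1-\rho))\big]\Big\}.$$
The ratio $\psi(1-x)/x^2=\int_0^1u(1-ux)^{-1}du$ increases on $x<1$. So for $z\ge0$,
$$H\big(z(1/v-1)\big)=\psi(v)-\psi\big(1-(1-v)(1-z)\big)\ge(2z-z^2)\psi(v).$$
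Choose $\vartheta=(1/v-1)/(1+\rho^2)$. The bracket is then at least $2\psi(v)/(1+\rho^2)$, which is at least $(2-\rho)\psi(v)$. ∎

## 5 Conclusion

For FCPSLR on a well-conditioned design with sufficiently strong signals, statistical accuracy does not decline gradually with the quality of optimization. Every stationary point below a certain objective level is the oracle solution, for both SCAD and MCP. Under isotropic Gaussian designs this level lies exactly $\gamma^*\sigma^2$ above $f(\mathbf x^{true})$ in the limit, and the region $\mathcal R$ describes all the errors that occur beyond it.

We have proved exactness only when $\Sigma=\phi I$, $\ln n=o(\ln p)$ and $s\ln p=o(n)$. For other covariances, and for $p$ polynomial in $n$, Theorem 2 gives a lower bound on the critical gap. Its exact value in those cases remains open, as does the case $s\ln p\asymp n$.
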